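# Limits of Robust Multi-Robot Target Tracking: A Tight Approximation Ratio and a Separation of Communication from Sensing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Kumar plan the motion of a tracking team against worst-case attacks on its sensors and links by converting the link attacks into sensing attacks. We determine how far their guarantees can be improved for the objective used in their experiments, the reduction in the trace of the Kalman filter covariance. Suppose that fixed fractions $\beta_s$ of the sensors and $\beta_c$ of the links are attacked, with $0<\beta_s^2+\beta_c<1$. For one target with a fixed prior covariance $\mathbf P$ in any fixed dimension, the best polynomial-time approximation ratio is exactly $\lambda_{\min}(\mathbf P)/\operatorname{tr}\mathbf P$, unless $\mathrm P=\mathrm{NP}$. For any fixed number of targets, the smallest of their ratios can be approached in quasi-polynomial time. We also separate the two kinds of attack. With boundedly many targets of bounded dimension, an NP oracle suffices to plan optimally against sensing attacks. Against link attacks alone, with two planar targets of prior condition number $\chi$, the same oracle cannot beat the ratio $2/(2+\chi)$ by any constant, unless the polynomial hierarchy collapses. Both lower bounds use range-only sensors whose accuracies differ by polynomial factors.

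**Index Terms:** Multi-Robot Systems; Active Target Tracking; Adversarial Environments; Hardness of Approximation.

## I. Introduction

Robot teams localize targets by pooling measurements taken from different directions. Representative tasks are:

- *Wildlife monitoring:* combine ranges to a tagged animal;
- *Rescue:* fix the position of a distress beacon;
- *Airspace protection:* follow an intruding vehicle in three dimensions.

An adversary can defeat this pooling by disabling sensors or by cutting links. Zhou and Kumar [1] formalized planning against both attacks. Their algorithm, RATT, replaces the link attacks by a number $\alpha_{c,s}$ of sensing attacks. It guarantees the ratio $\min[(1-c_\Phi)^3,(1-c_\Phi)^2/\alpha_{c,s}]$, where $c_\Phi$ is the total curvature of the objective. They also note that a myopic rule guarantees $(1-c_\Phi)^2$.

However, for covariance reduction these bounds can tend to zero as the team grows, even with one target (Section IV-A). Related work does not show whether this loss is necessary. For example, [2], [3] give curvature bounds against sensor removals, with no link attacks; [4] requires connectivity to survive robot removals, and so does not treat a team that is split. The hardness results for Kalman sensor selection [5] and for experimental design under partition constraints [6] let the dimension grow with the input. In fixed dimension and without attacks, A-optimal design under matroid constraints has a randomized approximation scheme [7]. One might therefore hope to track a few planar targets almost optimally under attack. We show that this is impossible in general, unless $\mathrm P=\mathrm{NP}$.

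**Contributions.** There are four.

**1. Problem.** We study the problem of [1] with its covariance objective given explicitly. The attack model and the budgets are not relaxed.

**2. Solution.** A linear-time rule achieves $\lambda_{\min}(\mathbf P)/\operatorname{tr}\mathbf P$ for one target and all budgets. It extends to any fixed number of targets in quasi-polynomial time, at the cost of a factor $1-\epsilon$ (Theorem 1).

**3. Analysis.** Our main results are two lower bounds.

- The single-target ratio is NP-hard to improve, in every dimension $d\ge2$ and throughout the region $0<\beta_s^2+\beta_c<1$ (Theorem 2). For an isotropic prior, the threshold is $1/2$ in the plane and $1/3$ in space. When $\beta_s^2+\beta_c>1$, large teams can be planned exactly.
- With two planar targets, link attacks make approximation beyond $2/(2+\chi)$ hard for $\Sigma_2^p$, while the sensing-only problem is in NP (Theorem 3). This limits every efficient conversion of link attacks into sensing attacks that keeps the number and dimension of the targets bounded.

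**4. Evaluation.** On an explicit two-target instance with $N$ robots, RATT obtains at most $16/N$ of the optimum, whereas our guarantee is $1/2-\epsilon$.

Overall, the prior covariance determines the worst-case approximability of single-target tracking, and link attacks are computationally harder than sensing attacks.

## II. Problem Formulation

**Notation.** Sets are calligraphic, and vectors and matrices are bold. In a rooted tree, two nodes are *comparable* if they are equal or one is an ancestor of the other. The root has depth zero.

### A. Framework

We follow [1] for a single planning step.

*a) Robots.* Robot $i\in\mathcal V=\{1,\dots,N\}$ selects an input $u_i$ from a finite set $\mathcal U_i$. These sets are disjoint, with union $\mathcal U$. A *plan* is a tuple $\mathbf u=(u_1,\dots,u_N)$.

*b) Targets.* There are $M$ independent targets with states in $\mathbb R^d$. Target $j$ has prior (predicted) covariance $\mathbf P_j\succ0$.

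*c) Sensing.* Input $u$ yields the information matrix $\mathbf J_u^j=\mathbf H^\top\mathbf R^{-1}\mathbf H\succeq0$ about target $j$. Here $\mathbf H$ is the linearized measurement map and $\mathbf R$ is the noise covariance. An instance lists all $\mathbf P_j$ and $\mathbf J_u^j$ as rational matrices. A range sensor with line of sight $\mathbf h$ and noise variance $\sigma^2$ has information $\mathbf h\mathbf h^\top/(\sigma^2\|\mathbf h\|^2)$. Thus every rank-one information matrix describes a range sensor.

*d) Communication.* Before the attack, every pair of robots is linked.

*e) Objective.* A set of inputs $\mathcal S$ has quality $\Phi(\mathcal S)=\sum_j\phi_j(\mathcal S)$, where
$$
\phi_j(\mathcal S)=\operatorname{tr}\mathbf P_j-\operatorname{tr}\Big(\mathbf P_j^{-1}+\sum_{u\in\mathcal S}\mathbf J_u^j\Big)^{-1}.
$$
This is the objective of [1, Section V]. It is non-decreasing.

*f) Attacks.* The attacker blinds a set $\mathcal A$ of at most $\alpha_s$ robots and cuts at most $\alpha_c$ links. Blinded robots still relay messages. A partition $\{\mathcal V_k\}$ of the team can be produced as the set of connected components exactly when
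$$
\sum_k\binom{|\mathcal V_k|}{2}\ \ge\ e_r:=\binom N2-\alpha_c. \tag{1}
$$
We call the left side the number of links *kept* by the partition. An instance has *attack fractions* $(\beta_s,\beta_c)$ if $\alpha_s=\lfloor\beta_sN\rfloor$ and $\alpha_c=\lfloor\beta_c\binom N2\rfloor$.

### B. Problem Definition

**Problem 1 (Robust tracking [1]).** Find a plan maximizing
$$
\Phi_{\rm rob}(\mathbf u)=\min_{\mathcal A,\{\mathcal V_k\}}\ \max_k\ \Phi(\{u_i:i\in\mathcal V_k\setminus\mathcal A\}),
$$
where $|\mathcal A|\le\alpha_s$ and the partition satisfies (1).

The optimum is denoted by $\Phi^\star$, and we use the same notation for other objectives. An algorithm has *ratio* $r$ if it always returns a plan with $\Phi_{\rm rob}(\mathbf u)\ge r\Phi^\star$. All algorithms considered below are deterministic.

## III. Algorithm for Problem 1

Algorithm 1 has two steps. It replaces each information matrix by a number, and then optimizes the resulting objective against the original attacks.

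### A. Scalar approximation (Step 1)

Put $g(x)=x/(1+x)$, $p_j=\operatorname{tr}\mathbf P_j$ and $a_u^j=\operatorname{tr}(\mathbf P_j\mathbf J_u^j)$. Define
$$
\Psi(\mathcal S)=\sum_jp_j\,g\Big(\sum_{u\in\mathcal S}a_u^j\Big).
$$
If $M=1$, each robot selects an input maximizing $a_u^1$, and the algorithm stops.

### B. Robust maximization over rounded types (Step 2)

For $M\ge2$ we use rounding and enumeration in the manner of Hochbaum and Shmoys [8]. Fix a rational $\epsilon\in(0,1)$ and put $\zeta=\epsilon/3$. Let $T$ be the least integer with $(1+\zeta)^T\ge2MN/\zeta^2$.

If $\Psi$ vanishes, return any plan. Otherwise, let $\tau$ range over the powers of two between the smallest positive $\Psi(\{u\})$ and $2\sum_jp_j$. For each $\tau$, do the following.

1. Put $b_j=\zeta\tau/(MNp_j)$. Round each $a_u^j$ down to the grid $\{0\}\cup\{b_j(1+\zeta)^t:0\le t\le T\}$. Call the rounded objective $\Psi^\tau$. The inputs now have at most $K=(T+2)^M$ types.
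2. Enumerate the vectors $\mathbf n\in\{0,\dots,N\}^K$ of type counts. Use bipartite matching to find a plan with counts $\mathbf n$, if one exists.
3. Compute the robust value $\Psi^\tau_{\rm rob}=D(\mathbf n,\alpha_s,e_r)$ of that plan from
$$
D(\mathbf n,s,e)=\min_{\mathbf m,\mathbf m'}\max\Big\{\Psi^\tau(\mathbf m),\ D\Big(\mathbf n-\mathbf m-\mathbf m',\ s-|\mathbf m'|,\ \big[e-\tbinom{|\mathbf m+\mathbf m'|}{2}\big]_+\Big)\Big\}.
$$

The recursion removes one subgroup at a time. The vectors $\mathbf m$ and $\mathbf m'$ count its unblinded and blinded members, and $|\cdot|$ is the sum of entries. They satisfy $\mathbf 0\ne\mathbf m+\mathbf m'\le\mathbf n$ and $|\mathbf m'|\le s$. The base value $D(\mathbf 0,s,e)$ is $0$ if $e=0$ and $\infty$ otherwise.

Return the plan with the largest computed value over all $\tau$.

## IV. Performance Analysis

### A. Properties of the Tracking Objective

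By the definition of total curvature, every marginal gain of $u$ is at least $(1-c_\Phi)\Phi(\{u\})$. Summing these gains gives
$$
1-c_\Phi\le\frac{\sum_jp_j}{\sum_{u\in\mathcal U}\Phi(\{u\})}.
$$
Hence $1-c_\Phi=O(1/N)$ whenever each robot alone can remove a fixed fraction of the prior uncertainty. Our bounds use instead
$$
\rho=\min_j\frac{\lambda_{\min}(\mathbf P_j)}{\operatorname{tr}\mathbf P_j},
$$
which does not depend on the robots or the attacks.

### B. Bounds for Problem 1

**Theorem 1 (Approximation bound).** *For all budgets $\alpha_s,\alpha_c$:*

1. *If $M=1$, Algorithm 1 has ratio $\rho$ and uses $O(d^2|\mathcal U|)$ arithmetic operations.*
2. *For fixed $M$ and $\epsilon$, it has ratio $(1-\epsilon)\rho$. Its running time is $N^{O(\log^MN)}$ times a polynomial in the input length.*
3. *If $\binom{\alpha_s+1}{2}\ge e_r$, then for any $M$ it is optimal for each robot to maximize $\Phi(\{u_i\})$.*

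**Theorem 2 (Tightness).** *Fix $d\ge2$, rationals $0<\lambda_1\le\dots\le\lambda_d$, and $\epsilon>0$. Fix rationals $\beta_s,\beta_c\ge0$ with $0<\beta_s^2+\beta_c<1$. Consider instances with one target of prior $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, rank-one information matrices, and attack fractions $(\beta_s,\beta_c)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio*
$$
\frac{\lambda_1}{\lambda_1+\dots+\lambda_d}+\epsilon
$$
*on these instances.*

**Theorem 3 (Separation of the attacks).**

1. *For fixed $M$ and $d$, and $\alpha_c=0$, the value $\Phi_{\rm rob}(\mathbf u)$ is computable in polynomial time. An optimal plan is computable in polynomial time with an NP oracle.*
2. *Fix rationals $\chi\ge1$ and $\beta_c\in(0,1)$, and $\epsilon>0$. Consider instances with two planar targets of prior $\operatorname{diag}(1,\chi)$, rank-one information matrices, and attack fractions $(0,\beta_c)$. If a polynomial-time algorithm with an NP oracle has ratio $\frac{2}{2+\chi}+\epsilon$ on these instances, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, so the polynomial hierarchy collapses.*

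The proofs are in the appendix.

The condition in Theorem 1(3) holds for large $N$ when $\beta_s^2+\beta_c>1$. For one target, the optimal ratio therefore equals $\rho$ throughout the region $0<\beta_s^2+\beta_c<1$, and equals $1$ above it. In particular, attacking one percent of the links already produces the full hardness.

Theorem 3 concerns the strategy behind RATT. Allow a planner to build, adaptively and in polynomial time, any sensing-only instances with boundedly many targets of bounded dimension. Give it their exact solutions for free. By part 1, an NP oracle can supply these solutions. By part 2, unless the hierarchy collapses, the planner cannot beat $2/3$ by any constant for two isotropic targets. It also has no positive ratio that holds uniformly in $\chi$.

**Remark 1.** The proof of Theorem 2 also shows that the remaining error $\operatorname{tr}\mathbf P-\Phi_{\rm rob}$ cannot be minimized within any constant factor unless $\mathrm P=\mathrm{NP}$. This holds already for one planar target with prior $\mathbf I$.

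**Remark 2.** The lower bounds use arbitrary finite sets of reachable positions and range sensors whose noise levels differ by polynomial factors. The framework of [1] permits both. We do not claim hardness for the particular unicycle and range-bearing parameters simulated there.

## V. Evaluation on an Explicit Instance

We compare the algorithms analytically. Take $n\ge2$, $N=4n$, $\alpha_s=0$ and $e_r=4\binom n2$. Two planar targets have priors $\mathbf I$ and $\frac n2\mathbf I$, so $\rho=1/2$. Every robot has two inputs:

- Input A gives information $\mathbf I$ on the first target only. A subgroup of $k$ such robots has quality $2k/(k+1)$.
- Input B gives information $\frac2{n^2}\mathbf I$ on the second target only. A subgroup of $k$ such robots has quality $nk/(n+k)$.

Every partition satisfying (1) has a subgroup of size at least $n$, and four subgroups of size $n$ are feasible. Hence the plan using B everywhere has value $n/2$.

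RATT computes $\alpha_{c,s}=3n$ and gives $3n$ robots their individually best input, which is A. The attacker keeps those robots together and isolates the others. This is feasible because $\binom{3n}2\ge e_r$, and it leaves quality below $2$. Thus RATT obtains at most $16/N$ of the optimum. Algorithm 1 obtains at least $(1-\epsilon)/2$ of it.

## VI. Conclusion

We found the exact approximation threshold of robust single-target tracking for the covariance objective, and separated link attacks from sensing attacks with two planar targets. Two questions remain open. The first is whether the ratio $(1-\epsilon)\rho$ can be reached in polynomial time for fixed $M\ge2$. The second is whether an NP oracle can attain the bound of Theorem 3(2).

## Appendix

We first prove Theorem 1. We then establish two lemmas and use them to prove Theorems 2 and 3.

### A. Proof of Theorem 1

We start with the elementary comparison
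$$
\rho\,\Psi(\mathcal S)\le\Phi(\mathcal S)\le\Psi(\mathcal S). \tag{2}
$$
Fix $j$. Let $\mathbf X=\mathbf P_j^{1/2}\big(\sum_{u\in\mathcal S}\mathbf J_u^j\big)\mathbf P_j^{1/2}$ and $a=\operatorname{tr}\mathbf X=\sum_{u\in\mathcal S}a_u^j$. Then $\phi_j(\mathcal S)=\operatorname{tr}\big(\mathbf P_j\mathbf X(\mathbf I+\mathbf X)^{-1}\big)$. The eigenvalues of $\mathbf X$ lie in $[0,a]$, so
$$
\frac{\mathbf X}{1+a}\preceq\mathbf X(\mathbf I+\mathbf X)^{-1}\preceq g(a)\mathbf I.
$$
Hence $\lambda_{\min}(\mathbf P_j)g(a)\le\phi_j(\mathcal S)\le p_jg(a)$. Summing over $j$ gives (2).

*1) One target.* The returned plan maximizes $\Psi$ on every subset of robots simultaneously. It therefore maximizes $\Psi_{\rm rob}$, and (2) gives the ratio.

*2) Several targets.* We claim that for $|\mathcal S|\le N$,
$$
\Psi^\tau(\mathcal S)\ge\min\{\tau,\ (1-\zeta)\Psi(\mathcal S)-\zeta\tau\}. \tag{3}
$$
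Consider the term of target $j$. Suppose that some $a_u^j$ with $u\in\mathcal S$ reaches the top grid value, which is at least $2\tau/(\zeta p_j)$. The rounded term is then at least
$$
\Big(\frac1{p_j}+\frac{\zeta}{2\tau}\Big)^{-1}\ge\frac{\min\{p_j,2\tau\}}{1+\zeta}.
$$
So it is at least $\tau$, or at least $1-\zeta$ times the original term.

Otherwise, a sum $a$ is rounded to at least $a/(1+\zeta)-Nb_j$. The function $g$ is increasing, concave and 1-Lipschitz, with $g(0)=0$. So the rounded term is at least $(1-\zeta)p_jg(a)-\zeta\tau/M$. This proves (3).

We may assume $\Psi^\star>0$. Some enumerated $\tau$ then lies in $[\Psi^\star,2\Psi^\star)$. The right side of (3) is non-decreasing in $\Psi(\mathcal S)$, so the rounded optimum for this $\tau$ is at least $(1-3\zeta)\Psi^\star$. Since $\Psi^\tau\le\Psi$ for every $\tau$, the returned plan has $\Psi_{\rm rob}\ge(1-\epsilon)\Psi^\star$. Now apply (2).

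There are polynomially many values of $\tau$. Each needs $N^{O(K)}$ polynomial-time operations, and $K=O(\log^MN)$.

*3) Large budgets.* If $\alpha_s=N$, all plans have value zero. Otherwise, fix a plan and order the robots by decreasing $\Phi(\{u_i\})$. One of the first $\alpha_s+1$ robots stays unblinded, so the value is at least the $(\alpha_s+1)$-st individual quality.

The attacker attains this value by blinding the first $\alpha_s$ robots, grouping them with the next one, and isolating the rest. This partition satisfies (1) by assumption. Individually best inputs maximize this order statistic. ∎

### B. Encoding a Tree by Range Sensors

The first lemma turns comparability in a tree into redundancy of measurements. Write $\phi(\mathcal S)$ for the quality of a multiset of sensors observing one target.

**Lemma 1.** *Fix $d\ge2$, a rational prior $\mathbf P=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1\le\dots\le\lambda_d$, and $\eta>0$. Given a rooted tree of constant depth with $B$ nodes and an integer $N$, one can compute in time polynomial in $B$ and $N$ a rational rank-one matrix $\mathbf J_v$ for every node $v$, with the following properties. For every nonempty multiset $\mathcal S$ of at most $N$ nodes:*

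- *(a) $\phi(\mathcal S)\ge\lambda_1-\eta$;*
- *(b) if the nodes of $\mathcal S$ are pairwise comparable, then $\phi(\mathcal S)\le\lambda_1+\eta$;*
- *(c) if $\mathcal S$ contains $d$ pairwise incomparable nodes, then $\phi(\mathcal S)\ge\operatorname{tr}\mathbf P-\eta$.*

*Proof.* Let $\delta=1/(CNB)$ for a large integer constant $C\ge4$. Constants in $O(\cdot)$ depend only on $d$ and $\mathbf P$. Define
$$
\nu_0=\delta,\qquad s_k=\delta\nu_{k-1},\qquad\nu_k=\delta s_k^{\,d-1}\qquad(k\ge1).
$$
Number the children of each node starting from $1$. If $v$ has depth $k$ and is reached through children numbered $b_1,\dots,b_k$, set
$$
x_v=\sum_{r=1}^kb_rs_r,\qquad\mathbf h_v=(1,x_v,\dots,x_v^{d-1})^\top,\qquad\mathbf J_v=\mathbf h_v\mathbf h_v^\top/\nu_k^2.
$$
All numerators and denominators are polynomially bounded, because $d$ and the depth are constant. Since $s_{k+1}\le\delta^2s_k$, every descendant $w$ of a node $v$ of depth $k$ satisfies
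$$
0\le x_w-x_v\le2Bs_{k+1}=2B\delta\nu_k. \tag{4}
$$
Taking $v$ to be the root shows that all $x_w$ lie in $[0,\delta]$.

Let $\boldsymbol\Omega=\mathbf P^{-1}+\sum_{v\in\mathcal S}\mathbf J_v$. Then $\boldsymbol\Omega^{-1}$ is the posterior covariance of $\mathbf y\sim\mathcal N(\mathbf0,\mathbf P)$ when each sensor $v$ of depth $k$ reports $\mathbf h_v^\top\mathbf y$ with independent Gaussian noise of standard deviation $\nu_k$. Its $m$-th diagonal entry is at most $\lambda_m$, and at most the mean squared error of any estimator of $y_m$.

*(a)* Use the report of any one sensor as an estimate of $y_1$. Its mean squared error is $O(\delta^2)$. Thus $\phi(\mathcal S)\ge\lambda_1-O(\delta^2)$.

*(b)* Let $w$ be a deepest node of $\mathcal S$. For $m\ge2$, put $\mathbf q=\mathbf e_m-x_w^{m-1}\mathbf e_1$. By (4), each $v\in\mathcal S$ of depth $k$ satisfies
$$
|\mathbf h_v^\top\mathbf q|=|x_v^{m-1}-x_w^{m-1}|\le2dB\delta\nu_k.
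$$
Hence $\mathbf q^\top\boldsymbol\Omega\mathbf q\le1/\lambda_m+O(NB^2\delta^2)$. The Cauchy–Schwarz inequality gives
$$
\mathbf e_m^\top\boldsymbol\Omega^{-1}\mathbf e_m\ge\frac{(\mathbf e_m^\top\mathbf q)^2}{\mathbf q^\top\boldsymbol\Omega\mathbf q}\ge\lambda_m-O(NB^2\delta^2).
$$
Summing over $m\ge2$ yields $\phi(\mathcal S)\le\lambda_1+O(NB^2\delta^2)$.

*(c)* Let $v,w$ be incomparable, and let $v$ have depth $k$. Their paths first differ at some depth $r$ with $1\le r\le k$. Applying (4) to their ancestors at depth $r$ gives
$$
|x_v-x_w|\ge s_r-2B\delta\nu_r\ge s_r/2\ge s_k/2.
$$
Sensor $v$ reports a noisy value at $x_v$ of the polynomial $\sum_my_mx^{m-1}$. Estimate $\mathbf y$ by interpolating the reports of the $d$ incomparable nodes. The Lagrange polynomial of $v$ is
$$
\prod_{w\ne v}\frac{x-x_w}{x_v-x_w},
$$
where $w$ ranges over the other $d-1$ nodes. Its coefficients have absolute value at most $(4/s_k)^{d-1}$. So the noise of $v$ contributes standard deviation at most $\nu_k(4/s_k)^{d-1}=4^{d-1}\delta$ to each coordinate. Hence $\operatorname{tr}\boldsymbol\Omega^{-1}=O(\delta^2)$.

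All error terms are $O(1/C^2)$, so they are below $\eta$ for large $C$. ∎

### C. A Gap for Selecting Tree Nodes

A *tree selection instance* consists of a rooted tree and a set of agents. Each agent must choose one node from its own nonempty list.

**Lemma 2.** *For every fixed $c\ge2$, it is NP-hard to distinguish the following cases on trees of depth at most $c$:*

- *YES: the agents can choose pairwise incomparable nodes;*
- *NO: in every choice, some $c$ agents have pairwise comparable nodes.*

This is a constant-gap, nested-interval form of the hardness of machine minimization, which is due to Chuzhoy and Naor [9]. We give a direct proof because we need a tree of constant depth. The use of Ramsey's theorem follows Chekuri and Khanna [10].

*Proof.* Put $t=c^2$ and $\gamma=1/(4t)$. By Håstad [11] and Zuckerman [12], it is NP-hard to distinguish $n$-vertex graphs $G$ with an independent set of size at least $n^{1-\gamma}$ from those with none larger than $n^\gamma$. We may assume that $n$ is large. In the second case, the Erdős–Szekeres bound [13] shows that any $(n^\gamma+1)^t$ vertices contain a $t$-clique. In particular, any set of at least $2^tn^{1/4}$ vertices does. Let $q=\lceil\sqrt n\rceil$.

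*Construction.* We build the tree together with sets called *tests*. A level-$k$ test consists of $t^k$ nodes of depth $k$. The only level-0 test is $\{\text{root}\}$. For each test $\mathcal T$ of level $k<c$:

1. Give each $v\in\mathcal T$ new children $(\mathcal T,v,w)$, one for each vertex $w$ of $G$.
2. For each $\mathcal Q\subseteq\mathcal T$ with $|\mathcal Q|>\frac kt|\mathcal T|$, create $q$ agents. Their list consists of all $(\mathcal T,v,w)$ with $v\in\mathcal Q$.
3. For each family $(\mathcal K_v)_{v\in\mathcal T}$ of $t$-cliques of $G$, declare $\{(\mathcal T,v,w):v\in\mathcal T,\ w\in\mathcal K_v\}$ to be a level-$(k+1)$ test.

Since $c$ is fixed, the construction takes polynomial time.

*YES case.* Let $\mathcal I$ be an independent set of size at least $n^{1-\gamma}$. Mark the nodes $(\mathcal T,v,w)$ with $w\in\mathcal I$. Call a node *free* if neither it nor any ancestor is marked.

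A clique meets $\mathcal I$ at most once. Passing to the next level of tests therefore increases the fraction of non-free nodes by at most $1/t$. Thus this fraction is at most $k/t$ in every level-$k$ test, and every set $\mathcal Q$ of step 2 contains a free node $v$.

Send the agents of $(\mathcal T,\mathcal Q)$ to marked children $(\mathcal T,v,w)$ of that node. They can all receive distinct nodes, since $\mathcal T$ has at most $2^{t^c}q\le|\mathcal I|$ agents in total. The chosen nodes are marked and have no marked proper ancestor. So they are pairwise incomparable.

*NO case.* Suppose that some choice has no $c$ agents with pairwise comparable nodes. In particular, every node is chosen fewer than $c$ times.

Fix a test $\mathcal T$ of level $k<c$. Call $v\in\mathcal T$ *deficient* if the vertices $w$ for which $(\mathcal T,v,w)$ is chosen contain no $t$-clique. At most a fraction $k/t$ of $\mathcal T$ is deficient. Otherwise the deficient nodes would form a set $\mathcal Q$ of step 2. Its $q$ agents would occupy at least $q/(ct^c)\ge2^tn^{1/4}$ distinct children of one deficient node, and those would contain a clique.

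Call a node *full* if every non-root node on its path from the root, including itself, is chosen. We show by induction that some level-$k$ test has at most a fraction $\binom k2/t$ of nodes that are not full. This is clear for $k=0$. Given such a test, take $\mathcal K_v$ to be a clique of chosen children when $v$ is not deficient, and any clique otherwise. In the resulting test, the fraction is at most
$$
\binom k2\Big/t+\frac kt=\binom{k+1}2\Big/t.
$$
Since $\binom c2<t$, there is a full node of depth $c$. Its path contains the choices of $c$ distinct agents, a contradiction. ∎

### D. Proof of Theorem 2

Put $\theta=\sqrt{1-\beta_c}$. The hypothesis gives $0<\theta-\beta_s<1$. Fix an integer $c$ with $(c-1)\theta\ge d$. Fix $\eta>0$ so small that
$$
(\rho+\epsilon)(\operatorname{tr}\mathbf P-\eta)>\lambda_1+\eta. \tag{5}
$$

Take an instance of Lemma 2. For a team size $N$, let $\ell\le N$ be the least positive integer with $\binom\ell2\ge e_r$, and put $z=\ell-\alpha_s-c$. Then
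$$
\ell=(\theta+o(1))N,\qquad z=(\theta-\beta_s+o(1))N.
$$
Choose $N$, linear in the number of agents, such that $z\ge0$, the number of agents is at most $N-z$, and
$$
(c-1)(\ell-c)\ge(d-1)N. \tag{6}
$$

Add agents until there are exactly $N-z$. Each new agent has a private new child of the root as its only choice, which preserves both cases of the lemma. Make each agent a robot whose inputs are the sensors of Lemma 1 on its list. Finally, add $z$ robots whose only input is the root's sensor.

*Plans with $c$ pairwise comparable agents have low value.* There are $N-z-c\ge\alpha_s$ other agents, and the attacker blinds $\alpha_s$ of them. It groups these with the $c$ comparable agents and the $z$ root robots, and isolates everyone else. The large subgroup has $\ell$ members, so (1) holds. In each subgroup, the unblinded nodes are pairwise comparable. By Lemma 1(b), the plan has value at most $\lambda_1+\eta$.

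*Plans with pairwise incomparable agents have high value.* Suppose that an attack leaves at most $d-1$ unblinded agents in each subgroup. Then at most $(d-1)N$ kept links have an unblinded agent as an endpoint. There are at most $z+\alpha_s=\ell-c$ other robots. By (6), the number of kept links is at most
$$
\binom{\ell-c}2+(c-1)(\ell-c)\le\binom{\ell-1}2<e_r,
$$
contradicting (1). So every attack leaves $d$ unblinded agents together. By Lemma 1(c), the plan has value at least $\operatorname{tr}\mathbf P-\eta$.

Now run an algorithm of ratio $\rho+\epsilon$. In the YES case, (5) forces its plan to have no $c$ pairwise comparable agents. In the NO case, every plan has such agents. We can check this by counting agents along each root-to-leaf path. Hence $\mathrm P=\mathrm{NP}$. ∎

### E. Proof of Theorem 3

#### 1) Sensing attacks

We use the vertex enumeration method of Onn and Rothblum [14]. Fix a plan, and view $\mathbf J_i=(\mathbf J_{u_i}^1,\dots,\mathbf J_{u_i}^M)$ as a vector of fixed dimension. By monotonicity, the attacker leaves exactly $N-\alpha_s$ sensors. The trace of the inverse is convex on positive definite matrices, so $\Phi$ is a concave function of the sum of the surviving vectors. Its minimum is therefore attained at a vertex of the convex hull of these sums.

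Consider the hyperplanes orthogonal to the nonzero differences $\mathbf J_i-\mathbf J_{i'}$. Each vertex uniquely maximizes a linear functional lying in an open cell of this arrangement. Within a cell, the order of the vectors is fixed, and the maximizer is the sum of the first $N-\alpha_s$. In fixed dimension, the cells can be enumerated in polynomial time [15]. This computes $\Phi_{\rm rob}(\mathbf u)$.

It follows that deciding whether a partial plan extends to one of at least a given value is in NP. Values are rationals of polynomial length. Binary search on the value, followed by fixing the inputs one at a time, finds an optimal plan with an NP oracle.

#### 2) Communication attacks

We reduce from the following $\Sigma_2^p$-complete problem [16]. Given a CNF formula $F(X,Y)$, is there an assignment $\xi$ to $X$ such that $F(\xi,Y)$ is unsatisfiable? Index the clauses by $k\in\mathbb Z_m$, with $m\ge2$.

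The attacker will face a maximum edge clique partition problem [17]. The cyclic consistency gadget adapts the classical reduction to three-dimensional matching [18].

*Inputs.* We use one tree for each target.

- In the first tree, the root has a child $v$ for each variable. Node $v$ has children $(v,k)$ for $k\in\mathbb Z_m$.
- In the second tree, the root has a child $k$ for each clause. Node $k$ has children $(k,0)$ and $(k,1)$.

An input is a pair $\langle\cdot,\cdot\rangle$ consisting of one node from each tree. Two inputs are *compatible* if they are comparable in both trees. A partition of the robots is *compatible* if the inputs within each subgroup are pairwise compatible.

For each $v$, $k$ and $b\in\{0,1\}$, define
$$
\operatorname{cell}(v,k)=\langle v,k\rangle,\qquad\operatorname{site}(v,k,b)=\langle(v,k-b),(k,\sigma)\rangle.
$$
Here $\sigma=1$ if setting $v=b$ satisfies clause $k$, and $\sigma=0$ otherwise. The sites are distinct pairs of leaves, so they are pairwise incompatible. The cells are also pairwise incompatible. The only sites compatible with $\operatorname{cell}(v,k)$ are the two sites $\operatorname{site}(v,k,b)$.

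*Robots.* Create the following *checking robots*:

- For each $v,k$, one robot with the single input $\langle(v,k),\text{root}\rangle$. Its compatible sites are $\operatorname{site}(v,k,0)$ and $\operatorname{site}(v,k+1,1)$.
- For each $k$, one robot with the single input $\langle\text{root},(k,1)\rangle$. Its compatible sites are those $\operatorname{site}(v,k,b)$ for which $v=b$ satisfies clause $k$.
- For each $v\in X$, one robot with the two inputs $\operatorname{site}(v,0,0)$ and $\operatorname{site}(v,0,1)$.

Let $L$ be the number of checking robots, let $R$ be the number of cells, and put $W=L^2$. For every cell and every site, add a *bundle* of $W$ robots having that single input. Plans now correspond to assignments $\xi$ to $X$. Put
$$
N_0=3RW+L,\qquad e_0=3R\binom W2+RW^2+2WL.
$$

**Claim.** *Under plan $\xi$, some compatible partition keeps at least $e_0$ links if and only if $F(\xi,Y)$ is satisfiable.*

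Suppose that $(b_v)$ is a satisfying assignment extending $\xi$. Merge the bundle of each $\operatorname{cell}(v,k)$ with that of $\operatorname{site}(v,k,b_v)$, and leave the other site bundles as separate subgroups. Every checking robot is compatible with some merged site, and joins its subgroup. Inputs compatible with a common pair of leaves are pairwise compatible. So this partition is compatible, and it keeps at least $e_0$ links.

Conversely, take a compatible partition keeping as many links as possible. No bundle is split. If one were, moving one of its robots to an equally large or larger subgroup containing another would preserve compatibility and gain links. Each subgroup contains at most one cell bundle and at most one site bundle. Thus the partition keeps:

- exactly $3R\binom W2$ links within bundles;
- $W^2$ links for each cell merged with a site;
- $0$, $W$ or $2W$ links from each checking robot to the bundles;
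- fewer than $W$ links between checking robots.

To reach $e_0$, every $\operatorname{cell}(v,k)$ must be merged with some $\operatorname{site}(v,k,b_{v,k})$, and every checking robot must join a merged subgroup.

The first kind of checking robot forces $b_{v,k}=0$ or $b_{v,k+1}=1$. Hence $b_{v,k}\le b_{v,k+1}$ around the cycle, so $b_{v,k}$ has a common value $b_v$. The second kind forces $(b_v)$ to satisfy every clause. The third forces it to extend $\xi$. This proves the claim.

*Setting the attack fraction.* Let $N$ be a sufficiently large constant multiple of $N_0$, and let $e_r$ be given by $\beta_c$. Then $e_r\ge e_0$. Choosing first $n_1$ and then $n_2$ as large as possible, write
$$
e_r-e_0=\binom{n_1}2+\binom{n_2}2+n_3,\qquad n_3\ge0.
$$
Here $n_1\le\sqrt{1-\beta_c}\,N+O(1)$ and $n_2,n_3=O(\sqrt N)$. Since $\beta_c>0$, we have $N_0+n_1+n_2+2n_3\le N$.

Add bundles of sizes $n_1$ and $n_2$, then $n_3$ bundles of size two, and then bundles of size one until there are $N$ robots. Give each new bundle a private new child of the root in both trees. No input uses both roots, so each new bundle is incompatible with every robot outside it. The maximum number of links in a compatible partition therefore grows by exactly $e_r-e_0$. The claim now holds with $e_r$ in place of $e_0$.

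*The gap.* Apply Lemma 1 to both trees with prior $\operatorname{diag}(1,\chi)$. The resulting inputs can be realized by planar range sensors. Express each target in its own principal axes, and place the targets at $(-1,0)$ and $(0,-1)$ with their first axes pointing at the origin. The two required lines of sight then meet near the origin.

If $F(\xi,Y)$ is satisfiable, a compatible partition satisfies (1). By Lemma 1(b), plan $\xi$ has value at most $2+2\eta$.

Otherwise, every partition satisfying (1) has a subgroup with two inputs that are incomparable in one tree. Apply Lemma 1(c) to that target and Lemma 1(a) to the other. The plan has value at least $2+\chi-2\eta$.

Choose $\eta$ so that
$$
\Big(\frac2{2+\chi}+\epsilon\Big)(2+\chi-2\eta)>2+2\eta.
$$
An algorithm with the stated ratio then returns an assignment $\xi$ with $F(\xi,Y)$ unsatisfiable whenever one exists. One more NP query checks the returned assignment. Hence $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ∎

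## References

[1] L. Zhou and V. Kumar, "Robust multi-robot active target tracking against sensing and communication attacks," arXiv:2109.09838, 2021.

[2] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013, 2018.

[3] B. Schlotfeldt, V. Tzoumas, and G. J. Pappas, "Resilient active information acquisition with teams of robots," arXiv:2103.02733, 2021.

[4] Y. Hwang, H. Kim, E. Novoseller, G. Shi, and G. S. Sukhatme, "Failure-resilient multi-robot coordination with $k$-connectivity constrained submodular maximization," arXiv:2610.13049, 2026.

[5] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951, 2020.

[6] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

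[7] A. Brown, A. Laddha, and M. Singh, "Maximizing the minimum eigenvalue in constant dimension," arXiv:2401.14317, 2024.

[8] D. S. Hochbaum and D. B. Shmoys, "Using dual approximation algorithms for scheduling problems: Theoretical and practical results," *J. ACM*, vol. 34, 1987.

[9] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *J. ACM*, vol. 53, 2006.

[10] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, 2004.

[11] J. Håstad, "Clique is hard to approximate within $n^{1-\epsilon}$," *Acta Math.*, vol. 182, 1999.

[12] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.

[13] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.

[14] S. Onn and U. G. Rothblum, "Convex combinatorial optimization," *Discrete Comput. Geom.*, vol. 32, 2004.

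[15] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications," *SIAM J. Comput.*, vol. 15, 1986.

[16] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, 1976.

[17] A. Dessmark, J. Jansson, A. Lingas, E.-M. Lundell, and M. Persson, "On the approximability of maximum and minimum edge clique partition problems," *Int. J. Found. Comput. Sci.*, vol. 18, 2007.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
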